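# Optimal Local Algorithms for Learning-Augmented Online Bipartite Fractional Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bipartite fractional matching in which every arrival comes with a suggested allocation of unknown quality. The known algorithms for this problem are *local*: they keep information at the offline vertices, and each arrival consults only its neighbors. We determine the exact robustness-consistency tradeoff of local algorithms, allowing unlimited memory, computation and shared randomness, in both the vertex-weighted and the unweighted setting. The optimal local algorithms improve on the tradeoffs of Lindermayr, Megow, and Paul (2026) and of Choo, Jin, and Shin (2025), respectively. We also show that locality has a price. With vertex weights and integral advice, as the robustness $r$ tends to zero, the best consistency is $1-(1/2+o(1))r^2$ for local algorithms and $1-(1/4+o(1))r^2$ for unrestricted ones.

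## 1 Introduction

In online bipartite matching, weighted *offline* vertices are known in advance, and *online* vertices must be matched irrevocably as they arrive. The optimal competitive ratio is $1-1/e$. It is attained by Ranking for integral matchings [KVV90, AGKM11] and by Balance for fractional ones [KP00, BJN07].

In the learning-augmented version, each arrival also carries a suggested allocation. An algorithm is *$r$-robust* if it always earns an $r$-fraction of the optimum. It is *$c$-consistent* if it always earns a $c$-fraction of the value of the advice.

Following Mahdian, Nazerzadeh, and Saberi [MNS12], Choo, Jin, and Shin [CJS25] gave two algorithms that beat a random choice between Balance and the advice. LAB handles vertex weights, and PAW handles unweighted graphs with integral advice. Lindermayr, Megow, and Paul [LMP26] improved the vertex-weighted tradeoff to $c=1+r+\ln(1-r)$. The known impossibility results are the two-stage bound of Jin and Ma [JM22] and a numerically solved LP in [CJS25]. Neither matches these algorithms.

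All of the algorithms above are *local*. They store information at each offline vertex, and an arrival reads and updates only the information of its neighbors. Without advice, this restriction costs nothing. We therefore ask: *How far can local algorithms improve the tradeoff, and can other algorithms go further?*

### 1.1 Our contributions

We determine the optimal tradeoff of local algorithms (Definition 4) in both settings.

For the vertex-weighted setting, fix $0<r<1-1/e$ and let $G(b):=2-r-b-e^{-b}$. For $\varepsilon\in[0,1]$ and $s\ge0$, let $B(s)$ be the unique root $b\geq 0$ of $b=\varepsilon+sG(b)$. Call $\varepsilon$ *admissible* if

$$\Gamma(\tau,\sigma):=\varepsilon-\sigma r+\tau+\int_\tau^\sigma\Big(1-\frac\tau s\Big)B(s)\,ds\ \ge 0\quad\text{for all }0\le\tau\le\sigma\le \frac1{G(1)}. \tag{1}$$

Let $c^*(r)$ be one minus the least admissible $\varepsilon$.

**Theorem 1.** *Let $0<r<1-1/e$. Vertex-weighted online bipartite fractional matching has an $r$-robust and $c$-consistent local algorithm if and only if $c\le c^*(r)$. Moreover,*
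$$1+r+\ln(1-r)<c^*(r)\le\sqrt{1-r^2}.$$

Thus the tradeoff of [LMP26] can be improved at every interior point, but every such local algorithm satisfies $r^2+c^2\le1$. For illustration, at $r=1/2$ their guarantee is $0.807$, while a numerical evaluation of (1) gives about $0.85$.

In the unweighted setting, the answer has a closed form.

**Theorem 2.** *Let $r,c\in[0,1]$. Unweighted online bipartite fractional matching has an $r$-robust and $c$-consistent local algorithm if and only if $r\le r(\lambda)$ and $c\le c(\lambda)$ for some $\lambda\in[0,1]$, where*
$$r(\lambda):=1-(1-\lambda)e^{\lambda-1}-\lambda^2/2\quad\text{and}\quad c(\lambda):=1+\lambda-e^{\lambda-1}.$$

| Consistency | 0.7 | 0.8 | 0.9 |
|---|---|---|---|
| Robustness of PAW [CJS25] | 0.620 | 0.588 | 0.547 |
| Optimal local robustness | 0.628 | 0.608 | 0.568 |

Both algorithms accept fractional advice. Both impossibility results use integral advice and an oblivious adversary. They hold even if consistency is required only when the advice is an optimal matching. The vertex-weighted algorithm is randomized, and we make no claim about its running time.

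Finally, algorithms that are not local can do strictly better.

**Theorem 3.** *For all sufficiently small $r>0$, vertex-weighted online bipartite fractional matching with integral advice has a non-local algorithm that is $r$-robust and $\big(1-(1/4+O(\sqrt r))r^2\big)$-consistent.*

Every algorithm satisfies $c\le2\sqrt{1-r}+r-1\le 1-r^2/4$ [JM22], and Theorem 1 gives $1-c^*(r)=r^2/2+O(r^3)$. Hence locality doubles the loss in consistency as $r\to0$. We do not determine the full tradeoff of unrestricted algorithms.

### 1.2 Related work

**Learning-augmented matching.** The closest works are [CJS25] and [LMP26]. From [CJS25] we take two ideas: separate dual solutions for robustness and consistency, and two adversaries built around a common phase. A history-dependent reserve at each offline vertex appears in [LMP26]. Spaeh and Ene [SE23] study advice for more general ad allocation problems. Our step of randomizing to meet two constraints at once is in the spirit of Blackwell's approachability theorem [Bla56].

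**Lower bounds for restricted algorithms.** Chiplunkar, Tirodkar, and Vishwanathan [CTV15] prove lower bounds for a narrower notion of local algorithm in preemptive matching. Indistinguishable local views are standard in distributed lower bounds [KMW16]. Our instances spend one coordinate of a grid per round, as in Kapralov's streaming lower bound [Kap13].

**Paper outline.** Section 2 gives definitions and the primal-dual framework. Sections 3 and 4 present the two algorithms, and Section 5 proves the matching upper bounds. Section 6 proves Theorem 3, and Section 7 concludes.

## 2 Preliminaries

**Online bipartite matching.** Each offline vertex $u\in U$ has a weight $w_u\ge0$ and holds at most one unit of water. Its *level* is the amount it holds. An arriving $v\in V$ reveals its neighborhood $N(v)$ and sends at most one unit to it. The objective is the weighted sum of the levels. We write $p(\ell):=1-e^{\ell-1}$.

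**Advice and performance measures.** Each $v$ also reveals values $\{a_{u,v}\}_{u\in N(v)}$, which together form a fractional matching of value $\mathsf{ADVICE}$. Robustness and consistency mean $\mathbb E[\mathsf{ALG}]\ge r\cdot\mathsf{OPT}$ and $\mathbb E[\mathsf{ALG}]\ge c\cdot\mathsf{ADVICE}$ on every instance.

**Definition 4 (Local algorithm).** A local algorithm keeps an unbounded memory at each offline vertex. When $v$ arrives, it sees $U$, the weights, a shared random seed, the arrival index of $v$, the set $N(v)$, the advice for $v$, and the memories of $N(v)$. From these it chooses an allocation and rewrites the memories of $N(v)$.

**Primal-dual analysis.** Our algorithms divide each offline vertex into *pieces* of total mass one. A piece has the weight $w$ of its vertex, a level $\ell$, and two *debts* $h$ and $k$. Initially each vertex is one *open* piece with $(\ell,h,k)=(0,r,c)$.

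An arrival $v$ is handled in *steps*.

- For each $u$ with $a_{u,v}>0$ there is a step of mass $a_{u,v}$. A *target* piece of this mass is cut from the open piece of $u$ and inherits its state. During the step the target becomes *closed*, and from then on it has $k=0$.
- One more step handles the unadvised mass of $v$. Its target is an imaginary piece with $(\ell,h,k)=(1,0,0)$.

Within a step we rescale masses so that the target has mass one and one unit of water is available. Let $\Delta$ be the weighted water placed in the step. Let $\beta$ be the largest value of $wh$ among the pieces of $N(v)$ afterwards. Writing $\mu_i$ for the mass of piece $i$, define

$$\mathsf{Rob}:=\Delta-\beta-\sum_i\mu_iw_i(h_i^{\rm old}-h_i^{\rm new}),\qquad \mathsf{Con}:=\Delta-\sum_i\mu_iw_i(k_i^{\rm old}-k_i^{\rm new}).$$

**Lemma 5.** *Suppose that $h$ is nonnegative and never increases, that $k\le c$, and that every step has $\mathbb E[\mathsf{Rob}]\ge0$ and $\mathbb E[\mathsf{Con}]\ge0$. Then the algorithm is $r$-robust and $c$-consistent.*

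*Proof.* We use dual fitting as in [DJK13]. Set $\alpha_u:=w_u\sum_i\mu_i(r-h_i)$, summed over the final pieces of $u$. Let $\beta_v$ be the mass-weighted average of $\beta$ over the steps of $v$. Since $h$ never increases, $\alpha_u+\beta_v\ge rw_u$ on every edge. The mass-weighted sum of $\mathsf{Rob}$ over all steps is $\mathsf{ALG}-\sum\alpha_u-\sum\beta_v$, so weak duality gives robustness.

The same sum for $\mathsf{Con}$ is $\mathsf{ALG}-\sum_i\mu_iw_i(c-k_i)$. In the subtracted term, closed pieces contribute $c\cdot\mathsf{ADVICE}$ and open pieces contribute a nonnegative amount. ∎

## 3 Vertex-weighted matching with advice

This section proves the algorithmic part of Theorem 1 and the bounds on $c^*(r)$. Let $c:=c^*(r)$ and $\varepsilon:=1-c$. Let $b_1:=-\ln(1-r)<1$, and define $m>1$ by $(1-e^{-m})/m=r$. The function $B$ is increasing, and so is

$$Q(s):=\frac{s}{B(s)}=\frac{1-\varepsilon/B(s)}{G(B(s))}.$$

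The state of an open piece is an interval $[\tau,s]$. It determines the free space $z=1-\ell$ and the debts through

$$z=\int_\tau^s\frac{dx}{Q(x)},\qquad h=\frac{s-\tau}{Q(s)},\qquad k+sh=\int_\tau^s\frac{1+x}{Q(x)}\,dx. \tag{2}$$

Monotonicity of $Q$ and $B$ gives $h\le z$ and $k\le z$. We prove the next lemma in Section 3.3.

**Lemma 6.**

- *(a) $r^2+c^2\le1$ and $\varepsilon\le1/e$. In particular, $\varepsilon\ge r^2/2$ and $c>r$.*
- *(b) $Q(s)\le1+s$ for all $s>0$.*
- *(c) $Q$ is strictly concave where $B(s)\le b_1$. Also, $1/m\le b_1$.*
- *(d) Some $0<\tau_0<\sigma_0$ with $B(\sigma_0)<1/m$ give $(z,h,k)=(1,r,c)$.*
- *(e) $c>1+r+\ln(1-r)$.*

A piece starts at $[\tau_0,\sigma_0]$, and its interval shrinks as it receives water. Primes on state variables denote derivatives in $\ell$. The *top move* has $s'=-Q(s)$, and the *bottom move* has $\tau'=Q(\tau)$. Differentiating (2), any mixture of the two satisfies

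$$h'=-(1-hY),\qquad k'=-(1-hX),\qquad X:=Q(s)-sY. \tag{3}$$

The *slope* $Y$ ranges from $Q'(s)$ for the top move to $\bar Y:=\frac{Q(s)-Q(\tau)}{s-\tau}$ for the bottom move. Every mixture decreases $h$, because $1-h\bar Y=Q(\tau)/Q(s)>0$.

The *steep move* is the mixture whose slope is the median of $Q'(s)$, $m$ and $\bar Y$. Its vector field is locally Lipschitz for $\tau<s$, so it is well defined until the piece is full.

**Algorithm description.** In a step of IntervalBalance, an *action* distributes at most one unit of water as follows.

1. Push some water into the target and close it. A closed piece always updates its debt by $h\gets\min\{h,p(\ell)\}$.
2. Pour some further water into the pieces of $N(v)$. The open pieces all use the top move, or all use the steep move.

The algorithm draws its action from a finite lottery with $\mathbb E[\mathsf{Rob}]\ge0$ and $\mathbb E[\mathsf{Con}]\ge0$. We show below that one exists. The lottery depends only on the pieces of $N(v)$, so the algorithm is local.

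**Intuition behind the algorithm.** Suppose robustness is worth $\sigma$ times as much as consistency. Then $B(\sigma)$ is the amount that can be withheld from an empty target while still breaking even. The withheld water must pay $\sigma\beta$, so each unit must earn $\beta Q(\sigma)$. The states in (2) are designed to earn at this rate.

### 3.1 Primal-dual analysis

Call a state *safe* if $h\le(1-e^{-mz})/m$. A safe state has $h\le p(\ell)$.

**Lemma 7.** *The top and steep moves preserve safety. At safe states that are not full, the steep move has slope $\max\{Q'(s),m\}$. From the initial state, it keeps $h=(1-e^{-mz})/m$ and $Y=m>Q'(s)$.*

*Proof.* Let $\Lambda:=(1-mh)e^{mz}$. Safety means $\Lambda\ge1$, and $\Lambda=1$ at the initial state and at full states. By (3), $\Lambda'=mhe^{mz}(m-Y)$.

From a state that is not full, run the bottom move to the end. If $Q'(s)\ge m$, then $\Lambda$ strictly decreases to $1$, so it started above $1$. If $\bar Y\le m$, it strictly increases to $1$, so it started below $1$.

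Hence safe states have $\bar Y>m$, and states with $\Lambda\le1$ have $Q'(s)<m$. At the latter states both moves have $\Lambda'\ge0$, so safety is preserved. At safe states the steep move has $\Lambda'\le0$, so from the initial state it keeps $\Lambda=1$. ∎

We call the steep path from the initial state the *boundary path*. For $\sigma>0$ define

$$\widehat Q(\sigma):=\begin{cases}Q(\sigma),&\sigma\le\sigma_0,\\ \min\{Q(\sigma_0)+m(\sigma-\sigma_0),\ 1+\sigma\},&\sigma>\sigma_0,\end{cases}\qquad b:=\frac{\sigma}{\widehat Q(\sigma)},\qquad y:=1-b.$$

**Lemma 8.** *Every state has $k\le c$. For every $\sigma>0$, pushing $\min\{y,z\}$ into a safe target and closing it gives*
$$(1+\sigma)\min\{y,z\}\ \ge\ k+\sigma(h-h^{\rm new}).$$

We prove Lemma 8 in Section 3.2. Together with Lemma 5, the following lemma establishes the guarantees of IntervalBalance.

**Lemma 9.** *The required lottery exists in every step.*

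*Proof.* Fix $\sigma>0$. We first find an action with $\sigma\mathsf{Rob}+\mathsf{Con}\ge0$.

Push as in Lemma 8, which contributes a nonnegative amount. Then pour $b$ units, always into a piece of largest $wh$. Use the top move if $\sigma\le\sigma_0$ and the steep move otherwise. Each $wh$ is continuous, nonincreasing, and zero for a full piece. So all water enters pieces with $wh\ge\beta$, and all $b$ units are used unless $\beta=0$.

By (3), a unit of water in an open piece contributes $wh\,[Q(s)+(\sigma-s)Y]$. This is at least $wh\,\widehat Q(\sigma)$ by concavity and Lemma 7. In a closed piece it contributes at least $w(1+\sigma h)\ge wh\,\widehat Q(\sigma)$, by Lemma 6(b). Therefore
$$\sigma\mathsf{Rob}+\mathsf{Con}\ge b\beta\widehat Q(\sigma)-\sigma\beta=0.$$

The pairs $(\mathsf{Rob},\mathsf{Con})$ of all actions form a compact set. Suppose its convex hull misses the nonnegative quadrant. Then some nonnegative linear functional is strictly negative on it. By compactness we may take both coefficients positive, which is a contradiction. ∎

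### 3.2 Proof of Lemma 8

**Bounds on $k$.** By (2) and Lemma 6(b), $k+sh\ge s-\tau$. That is,

$$k\ge h\,(Q(s)-s). \tag{4}$$

Let $B_0:=B(\sigma_0)$, $\pi_0:=1-e^{-B_0}$ and $X_0:=Q(\sigma_0)-\sigma_0Q'(\sigma_0)$. Differentiating $B=\varepsilon+sG(B)$ gives
$$X_0=\frac{(1-\varepsilon/B_0)\,Q(\sigma_0)}{1+\sigma_0\pi_0}\le\frac{c\,(1+\sigma_0)}{1+\sigma_0\pi_0}.$$
The equation for $B_0$ reads $c+\sigma_0r=(1+\sigma_0)(1-B_0)+\sigma_0\pi_0$. This is at most $1+\sigma_0\pi_0$ by Lemma 6(b). Since $r<c$, we get $rX_0\le c$. Every move has $X\le X_0$ and $h\le r$, so $k'\leq 0$ and $k\le c$.

Next, along the top move from the initial state,

$$k\ge hX. \tag{5}$$

On this path $X$ decreases and $Y$ increases. While $X\ge1$, Lemma 6(b) gives $Y\le1$. Hence
$$(k-hX)'=X-1+hX(1-Y)-hX'\ge0,$$
and (5) persists from the start. Once $X\le1$, it suffices to show $k\ge h$. Since $(k-h)'=h(X-Y)$, the difference $k-h$ is minimized at an end of the path. Its values there are $c-r$ and $0$.

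**Reduction to one inequality.** If $y\ge z$, the lemma follows from $h,k\le z$. Otherwise we need $(1+\sigma)y\ge k$ and

$$D:=(1+\sigma)y+\sigma p(\ell+y)-k-\sigma h\ \ge0.$$

The first inequality is trivial if $y=1/(1+\sigma)$. In the other cases $b\le1/m\le b_1$, so $p(y)\le r$. Then $D\ge0$ at the initial state implies $(1+\sigma)y\ge c\geq k$.

It remains to prove $D\ge0$. At the initial state, and along any move, we have

$$D(0)=\varepsilon-b+\sigma G(b),\qquad (De^{-\ell})'=e^{-\ell}\big[1-(1+\sigma)y+k-h\gamma\big], \tag{6}$$

where $\gamma:=X+\sigma(Y-1)$.

Subtracting the top move from the bottom move in (3) shows how states of the same level compare: $h$ increases with $s$, and $dk=-s\,dh$. So at a given level, $D$ is smallest when $s$ is as close to $\sigma$ as possible.

**Case 1. $\sigma\le\sigma_0$.** The worst states lie on the path that uses the top move while $s>\sigma$ and the bottom move afterwards. On the first part, $\gamma$ lies between $X$ and $Q(s)-s$. On the second, $\gamma=Q(s)-s$. Thus $k\ge h\gamma$ by (4) and (5). Also $D(0)=0$, and $(1+\sigma)y\le1$ by Lemma 6(b). Now (6) gives $D\ge0$.

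For $\sigma>\sigma_0$, the worst safe states lie on the boundary path. Along it, $X=Q(s)-ms$ is nondecreasing by Lemma 7, and $X<1$ by Lemma 6(b).

**Case 2. $y=1/(1+\sigma)$.** On the boundary path, $k=\int_\ell^1(1-hX)$ and $h=\int_\ell^1(1-mh)$. The ratio of the integrands is $1+(m-X)h/(1-mh)$, which is nonincreasing. Hence $k/h-\gamma$ is nonincreasing.

By (6), $De^{-\ell}$ is then minimized at $\ell=0$ or $\ell=1-y$. It is nonnegative at the first point by Lemma 6(b), and at the second because $h,k\le z=y$.

This argument works for every $\sigma>0$. With $S:=y-h+p(\ell+y)$, we have $D=\sigma S-(k-y)$. So on the boundary path,

$$S\ge(k-y)\,\frac{y}{1-y}\qquad\text{whenever }0<y<z. \tag{7}$$

**Case 3. $\sigma>\sigma_0$ and $\widehat Q(\sigma)=X_m+m\sigma$, where $X_m:=\sigma_0(1/B_0-m)>0$.** Here $\sigma(1/b-m)=X_m$. It suffices to prove, on the boundary path and with $y=1-b$, that
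$$\Xi:=\frac{k-y}{S}\Big(\frac1b-m\Big)\le X_m\qquad\text{for }B_0\le b\le \frac1m,\quad 0\le\ell\le b.$$
Note that $S>0$, since $h\le p(\ell)$. The inequality holds on the four sides of this region:

- At $b=1/m$ and at $\ell=b$, we have $\Xi\le0$.
- At $b=B_0$, it is Case 1.
- At $\ell=0$, we have $\Xi=Q(x)-mx$, where $B(x)=b$. This is at most $X_m$ by concavity and $Q'(\sigma_0)<m$.

So it suffices to exclude an interior critical point with $\Xi>0$. Write $q:=p(\ell+y)$, $t:=1-mb$ and $\nu:=S/(k-y)$. Setting the two partial derivatives to zero gives
$$S=tb(\nu+q)\qquad\text{and}\qquad \nu(1-hX)+q=mh.$$
We have $\nu\ge y/b$ by (7). Also $tb\le1/4<1-h$ and $X<1$. Therefore
$$S-tbq-ty=tb\Big(\nu-\frac yb\Big)\le(1-h)\Big(\nu-\frac yb\Big)<mh-q-\frac{y(1-h)}b.$$

Let $N<0$ be the leftmost expression minus the rightmost. Abbreviate $p:=p(\ell)=1-e^{-z}$ and substitute $q=1-(1-p)e^y$. This gives
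$$N=\Big(m+\frac1b\Big)(p-h)-(m-1)y+(1-p)\Big[(m-1)(1-b^2e^y)+1+\frac1b-(1+y+b^2)e^y\Big].$$
Since $be^y\le1$, we have $1-b^2e^y\ge y$. Since $e^y\le\frac{2+y}{2-y}$, we have $(1+y+b^2)e^y\le1+1/b$. Using also $m-(m-1)y+1/b\ge2+y$, we obtain
$$N\ge\Big(m+\frac1b\Big)(p-h)-(m-1)yp\ge(2+y)(p-h)-(m-1)yh.$$

Finally, $p/h=m(1-e^{-z})/(1-e^{-mz})$ is convex in $m$. Its tangent at $m=1$ gives
$$\frac{p-h}h\ge(m-1)\Big(1-\frac z{e^z-1}\Big)\ge\frac{(m-1)z}{2+z}\ge\frac{(m-1)y}{2+y}.$$
Hence $N\ge0$, a contradiction. ∎

### 3.3 Proof of Lemma 6

The function $\Gamma$ is continuous and increasing in $\varepsilon$, so the admissible values form a closed, upward-closed set. Also $B(1/G(1))\ge1$, so every $\sigma$ with $B(\sigma)<1$ is allowed in (1). We will use two identities:

$$B(s)\ge b:=\frac s{1+s}\iff\varepsilon\ge\phi(b):=\frac b{1-b}\,(r-1+e^{-b}), \tag{8}$$

$$\tau+\int_\tau^\sigma\frac{s-\tau}{1+s}\,ds=\sigma-(1+\tau)\ln\frac{1+\sigma}{1+\tau}. \tag{9}$$

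**Part (a).** Since $be^{-b}\le1/e$, we have $\phi\le1/e$. Then (8), (9) and $\ln x\le x/e$ show that $1/e$ is admissible.

The bound $r^2+c^2\le1$ is trivial if $\varepsilon\ge r$. Otherwise take $\tau=0$ and $B(\sigma)=r$ in (1). This gives
$$\varepsilon\ge\int_\varepsilon^r\frac{b-\varepsilon}{G(b)}\,db\ge\frac{(r-\varepsilon)^2}{2(1-r)},$$
which rearranges to the bound.

**Part (b).** By (8), it suffices to show that $\varepsilon':=\max\phi$ is not admissible. The maximum is attained at some $b\in(0,1)$. The first-order condition gives $\varepsilon'=b^2e^{-b}$ and $1-r=(1-b+b^2)e^{-b}$. In this part, $B$ and $\Gamma$ refer to $\varepsilon'$.

Let $y:=1-b$ and $\pi:=1-e^{-b}$. Bounding $G$ by its tangent at $b$ gives
$$B(s)\le\frac{\varepsilon'+s(\pi+y^2e^{-b})}{1+\pi s}=\frac s{1+s}+\frac{e^{-b}(b-ys)^2}{(1+s)(1+\pi s)}.$$
Take $\sigma=b/y$, so that $\sigma r-\varepsilon'=\sigma\pi$. Substitute $x=y(1+s)$ and $x_0=y(1+\tau)$. By (9),
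$$ye^b\,\Gamma\le b+yI-e^bx_0\ln\frac1{x_0},\qquad I:=\int_{x_0}^1\frac{x-x_0}{x-y}\cdot\frac{y}{y+\pi(x-y)}\cdot\frac{(1-x)^2}x\,dx.$$

*Case 1. $b\le1/2$.* Take $x_0=y$ and let $L:=-\ln y$. Then $I\le L-b-b^2/2$ and $(e^b-1)L>b^2+b^3$. Hence $e^b\Gamma<b^4/y-b^2/2\le0$.

*Case 2. $y\le1/2$.* Let $\eta:=1-2y/3$ and take $x_0=e^{-\eta}>y$. Then $e^bx_0\eta\ge b+2y^2/9$, so it suffices to show $I<2y/9$. We use three estimates.

- We have $y+\pi(x-y)\ge x(1-be^{-b})\ge0.632\,x$.
- We have $\int_{x_0}^1(1-x)^2x^{-2}dx=2(\sinh\eta-\eta)\le0.351\,\eta^3\le0.351(1-1.4y)$.
- The density proportional to $(1-x)^2x^{-2}$ on $[x_0,1]$ has mean at most $x_0+(1-x_0)/4$. By Jensen's inequality, the mean of $\frac{x-x_0}{x-y}$ under it is at most $\frac{1-x_0}{1+3x_0-4y}$.

Since $x_0\ge(1+2y/3)/e$, these give
$$I\le\frac y{0.632}\cdot\frac{0.351(1-1.4y)(0.633-0.24y)}{2.1-3.27y}\le\frac{0.14\,y}{0.632}<\frac{2y}9.$$
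The middle inequality compares a convex quadratic with a linear function, and it holds at $y=0$ and $y=1/2$.

**Part (c).** Let $d:=B-\varepsilon$ and
$$T:=G(B)+d(1-e^{-B})=G(\varepsilon)+\int_\varepsilon^B(x-\varepsilon)e^{-x}dx\ \ge\ G(\varepsilon)+\tfrac12d^2e^{-B}.$$
Then $Q-sQ'=d^2/(B^2T)$. We have $Q''<0$ exactly when this expression has positive derivative in $B$, that is, when $2\varepsilon T>Bd^2e^{-B}$. So it suffices that $2\varepsilon G(\varepsilon)>d^3e^{-B}$.

For $B\le b_1$ we have $d^3e^{-B}\le(1-r)(b_1-\varepsilon)^3$. Also $G(\varepsilon)\ge(1-r)(1-e\varepsilon^2/2)$. It therefore suffices to prove

$$(b_1-\varepsilon)^3+e\varepsilon^3-2\varepsilon<0. \tag{10}$$

The left side decreases in $\varepsilon\in[0,1/e]$, so we may substitute a lower bound for $\varepsilon$.

- For $r\le0.55$, substitute $r^2/2$. The function $(b_1-r^2/2)^3/r^2+er^4/8$ is a power series in $r$ with nonnegative coefficients. It is below $0.93$ at $r=0.55$.
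- For $r\ge0.55$, substitute $1.5r-0.677\le\phi(0.6)$. The left side of (10) is then convex in $r$. It is below $-0.01$ at both $r=0.55$ and $r=1-1/e$.

For $b\le1$ we have $be^{-1/b}\le b^2/e\le b-1+e^{-b}$. Taking $b=1/m$ gives $r\ge1-e^{-1/m}$, so $1/m\le b_1$.

**Part (d).** Since $\varepsilon>0$ is the least admissible value, $\Gamma$ attains the minimum $0$ at some $(\tau_0,\sigma_0)$. We have $\tau_0<\sigma_0$ because $\Gamma(\sigma,\sigma)>0$. In the notation of (2), $\partial_\tau\Gamma=1-z$ and $\partial_\sigma\Gamma=h-r$.

As $z\to\infty$ when $\tau\to0$, we get $\tau_0>0$ and $z=1$. Thus $1<B_0\ln(\sigma_0/\tau_0)$, where $B_0=B(\sigma_0)$. Minimality gives
$$r\ge h=B_0(1-\tau_0/\sigma_0)>B_0(1-e^{-1/B_0}).$$
Hence $B_0<1/m$. So $\sigma_0$ is interior and $h=r$. The equation $\Gamma=0$ now reads $k=c$.

**Part (e).** Let $x:=(1+\sigma_0)/(1+\tau_0)$. By (b), strict concavity and (9), the equation $\Gamma(\tau_0,\sigma_0)=0$ gives
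$$\varepsilon<1-r+(1+\tau_0)\big(\ln x-(1-r)x\big)\le b_1-r.$$
The last step uses $\ln x-(1-r)x\le b_1-1<0$. ∎

## 4 Unweighted matching with fractional advice

We now present CappedWaterfill, which attains $(r(\lambda),c(\lambda))$ in Theorem 2.

**Algorithm description.** An open piece has a *main tank* with price $P$ and a *side tank* with price $J$, where $0\le J\le P\le1$. Let $H(P,J):=P-(P^2-J^2)/2$. The level and debts of the piece are
$$\ell=J+(1-P+\ln P),\qquad h=1-H(P,J),\qquad k=1-J.$$
Initially $P=e^{\lambda-1}$ and $J=e^{\lambda-1}-\lambda$, which gives $(\ell,h,k)=(0,r(\lambda),c(\lambda))$. Pouring into a tank raises its price, and the tank is full at price $1$. A closed piece has only a main tank, with price $e^{\ell-1}$, and its debt is $h=1-e^{\ell-1}$.

Let the target have prices $(P_a,J_a)$, and write $H_a:=H(P_a,J_a)$. An imaginary target has prices $(1,1)$.

- **Phase 1 (Push).** Raise the target to level $1+\ln H_a$ and close it.
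- **Phase 2 (Capped waterfill).** Pour the remaining water continuously into the cheapest non-full tank of $N(v)$. Once the side tanks have received $J_a$ units in total, use only main tanks.

Phase 1 is well defined because $e^{\ell-1}=Pe^{-(P-J)}\le H(P,J)\le P$. It does not change $h$. Phase 2 preserves $J\le P$.

**Intuition behind the algorithm.** A unit of water poured at price $x$ lowers the total debt $h$ by $x$, in any tank. Only water in side tanks lowers $k$. The algorithm thus pays as little as possible for robustness, subject to a cap that protects consistency.

### 4.1 Robustness analysis

**Lemma 10.** *Every step has $\mathsf{Rob}\ge0$.*

*Proof.* After the step, let $\bar P$ be the lowest price of a main tank, and let $\bar J\le\bar P$ be the lowest price of any tank. Side water was poured at prices at most $\bar J$. The other water in Phase 2 was poured at prices at most $\bar P$.

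The function $H$ is increasing in both arguments, and $\bar J\le H(\bar P,\bar J)\le\bar P$. Hence $\beta\le1-H(\bar P,\bar J)$. Charge any unused water at price $1$. Then $\mathsf{Rob}$ is at least $H(\bar P,\bar J)$ minus the total price paid.

**Case 1. The cap is not reached.** All water is charged at most $\bar J$, so $\mathsf{Rob}\ge0$.

**Case 2. The cap is reached.** The target ends at price $P^+=\max\{H_a,\bar P\}$. It receives $y=\ln(P^+/P_a)+P_a-J_a$ units in total. The remaining $1-J_a-y$ units enter other main tanks or are unused, and the latter requires $\bar P=1$. So $\mathsf{Rob}\ge f(\bar P)$, where
$$f(x):=H(x,\bar J)-J_a\bar J-(P^+-H_a)-(1-J_a-y)x.$$
Expanding,
$$f(P^+)=\frac{(\bar J-J_a)^2}2+\Big[P^+\ln\frac{P^+}{P_a}-P^++P_a\Big]-\frac{(P^+-P_a)^2}2.$$
This is nonnegative because $(x\ln x)''\ge1$ on $(0,1]$, which settles the case $\bar P=P^+$.

If $\bar P<P^+$, then $P^+=H_a$ and $f(\bar J)=\bar Jy\ge0$. Since $f$ is concave and $\bar J\le\bar P\le P^+$, we get $f(\bar P)\ge0$. ∎

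### 4.2 Consistency analysis

**Lemma 11.** *Every step has $\mathsf{Con}\ge0$.*

*Proof.* The value $\mathsf{Con}$ is the water placed outside side tanks, minus $1-J_a$. If all water is used, the cap makes this nonnegative. Otherwise the target ends full. It started at level at most $J_a$, so it alone received at least $1-J_a$. ∎

Lemma 5 now gives the algorithmic part of Theorem 2.

## 5 Upper bounds on the robustness-consistency tradeoff

### 5.1 Description of adversaries

Fix a local algorithm that is $r$-robust and $c$-consistent. Consider the grid $[n]^K$ of $N=n^K$ offline vertices of weight one. A *line in direction $j$* consists of $n$ points that differ only in coordinate $j$.

The *common phase* has $K$ rounds. In round $j$, one online vertex arrives for each of certain lines in direction $j$, and it is adjacent to the points of its line. The lines and the advice are specified below for each setting.

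The consistency adversary $\mathcal C$ plays the common phase. It then gives each unadvised offline vertex a private online neighbor that is advised to it. Its advice is a perfect matching.

The robustness adversary $\mathcal R$ draws a random vector $\xi$ and proceeds as follows.

1. It *keeps* a line of round $j$ if each of the line's first $j-1$ coordinates differs from that of $\xi$. It plays the common phase with all other arrivals replaced by isolated vertices.
2. On each kept line of round $j$, the point with $j$-th coordinate $\xi_j$ *retires*. It lies on no later kept line, and the optimum matches the line to it.
3. Each grid point that is neither retired nor advised receives a private online neighbor.
4. For each round, the vertices advised by its kept lines receive the sequence of Lemma 13.

**Lemma 12.** *For every seed, each kept line makes the same allocation under $\mathcal R$ as under $\mathcal C$.*

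*Proof.* Lines of one round are disjoint. If a line of round $i<j$ meets a kept line of round $j$, the two share their first $i-1$ coordinates, so the earlier line is kept too. By induction, every kept line reads the same memories in both executions. ∎

The next lemma is the standard triangular argument [KVV90], started from a nonzero level.

**Lemma 13.** *Suppose $M$ offline vertices have expected average level $d$. There is a random sequence of $M$ unadvised arrivals, perfectly matchable to these vertices, after which their expected average level is at most $d+p(d)+1/M$.*

*Proof.* The first arrival is adjacent to all $M$ vertices. After each arrival, remove a uniformly random neighbor. For $i<M$, the $i$-th removed vertex has expected level at most
$$\min\Big\{1,\ d+\sum_{j=M-i+1}^M\frac1j\Big\}\le\min\Big\{1,\ d-\ln\frac{M-i}M\Big\}.$$
The claim follows from $\int_0^1\min\{1,d-\ln x\}\,dx=d+p(d)$. ∎

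Below, $\rho:=1-1/n$, and all limits are taken as $n\to\infty$.

### 5.2 Vertex-weighted setting

Let $\varepsilon:=1-c$. Fix $0<\tau<\sigma$, and let
$$K:=\lfloor n\ln(\sigma/\tau)\rfloor,\qquad s_j:=\sigma\rho^{j-1},\qquad \tau_n:=\sigma\rho^K\to\tau.$$
In round $j$, every line in direction $j$ arrives. Each is also adjacent, and advised, to a private offline vertex of weight
$$w_j:=\frac{s_j-\tau_n}{1+s_j(1-e^{-B(s_j)})}.$$
Let $1-b_j$ be the expected average level of these private vertices. Consistency against $\mathcal C$ gives

$$\varepsilon+\frac1n\sum_jw_j(\varepsilon-b_j)\ge0. \tag{11}$$

For $\mathcal R$, draw $\xi$ uniformly from $[n]^K$. Then $\mathsf{OPT}=N\big(1+\frac1n\sum_j\rho^{j-1}w_j\big)$.

Each grid point retires in round $j$ with probability $\rho^{j-1}/n$. By Lemma 12, it then keeps the level it has after round $j$ under $\mathcal C$. The expected average of that level is at most $\frac1n\sum_{i\le j}b_i$. So the grid contributes at most
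$$N\Big(\rho^K+\frac1n\sum_j(\rho^{j-1}-\rho^K)\,b_j\Big).$$
By Lemmas 12 and 13, the private vertices of the kept lines of round $j$ end at expected average level at most $G(b_j)+r+o(1)$. Robustness therefore gives

$$\rho^K-r+\frac1n\sum_j\Big[(\rho^{j-1}-\rho^K)b_j+\rho^{j-1}w_jG(b_j)\Big]\ge-o(1). \tag{12}$$

Adding $\sigma$ times (12) to (11),
$$\varepsilon-\sigma r+\tau_n+\frac1n\sum_j\Big[(s_j-\tau_n)b_j+w_j\big(\varepsilon-b_j+s_jG(b_j)\big)\Big]\ge-o(1).$$
Each bracket is concave in $b_j$. By the choice of $w_j$, it is maximized at $b_j=B(s_j)$, where it equals $(s_j-\tau_n)B(s_j)$. Since $1/n=(s_j-s_{j+1})/s_j$, the limit is $\Gamma(\tau,\sigma)\ge0$. By continuity $\varepsilon$ is admissible, which completes the proof of Theorem 1. ∎

### 5.3 Unweighted setting

Fix $\lambda\in(0,1)$, and let
$$\kappa:=e^{\lambda-1},\qquad \theta:=\kappa-\lambda>0,\qquad K:=\lfloor n\ln(1/\theta)\rfloor.$$
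In round $j$, the lines whose first $j-1$ coordinates all differ from $n$ arrive. Each is advised to its point with $j$-th coordinate $n$, which lies on no later arriving line. Let $x_j:=\rho^j$ and $\mu_j:=x_{j-1}-x_j$. Round $j$ has $\mu_jN$ lines.

After round $j$, let $d_j$ and $\ell_j$ be the expected average levels of the advised points and of the other points on these lines. With $\ell_0=0$, conservation of water gives $d_j+(n-1)\ell_j\le n\ell_{j-1}+1$. Hence

$$x_j\ell_j\le\sum_{i\le j}\mu_i(1-d_i). \tag{13}$$

Consistency against $\mathcal C$ gives

$$\sum_j\mu_j(1-d_j)\le1-c. \tag{14}$$

For $\mathcal R$, draw $\xi$ uniformly from $[n-1]^K$. Then $\mathsf{OPT}=N$. A line of round $j$ is kept with probability $x_j+O(1/n)$, and its retiring point is uniform among its unadvised points. A $\theta^2+o(1)$ fraction of the grid is neither advised nor retired. By Lemmas 12 and 13, and then (13),
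$$\begin{aligned}r&\le\theta^2+\sum_j\mu_jx_j\big(\ell_j+d_j+p(d_j)\big)+o(1)\\ &\le\theta^2+\sum_j\mu_j\big[(x_j-\theta)(1-d_j)+x_j(d_j+p(d_j))\big]+o(1)\\&=1-\sum_j\mu_j\big[\theta(1-d_j)+x_je^{d_j-1}\big]+o(1).\end{aligned}$$

Adding $\lambda$ times (14) and passing to the limit,
$$r+\lambda c\le1+\lambda-\int_\theta^1\min_{d\le1}\big\{\kappa(1-d)+xe^{d-1}\big\}\,dx.$$
The minimum equals $x$ for $x\le\kappa$ and $\kappa(1+\ln(x/\kappa))$ for $x\ge\kappa$. So the integral is $\kappa-\lambda^2/2$, and
$$r+\lambda c\le1+\lambda+\lambda^2/2-e^{\lambda-1}=r(\lambda)+\lambda c(\lambda).$$
By continuity this holds for all $\lambda\in[0,1]$. Take $\lambda=0$ if $c\le1-1/e$, and otherwise take $\lambda$ with $c(\lambda)=c$. This completes the proof of Theorem 2. ∎

## 6 Beyond local algorithms

We now prove Theorem 3. For $S\subseteq V$, let $\mathsf{OPT}(S)$ be the optimum using only the arrivals in $S$. This set function is submodular, as it is an assignment valuation [LLN06]. Let $\delta_v$ be the increase in the optimum when $v$ arrives. Then $\sum_{v\in S}\delta_v\le\mathsf{OPT}(S)$ for every $S$, with equality for $S=V$. Computing $\delta_v$ is the only non-local operation.

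**Algorithm description.** Fix $\zeta\in(0,1/4]$. Each offline vertex has a *large store*, and a *small store* of capacity $\zeta^4$. A vertex is *unadvised* until the advice uses it. After $v$ and its advice arrive, define:

- $a_v$, the weight of its advised neighbor (zero if there is none);
- $W_v$, the weight of its heaviest unadvised neighbor whose large store holds less than $\zeta$ (zero if there is none);
- $m_v:=\min\{\delta_v,W_v\}$.

Call $v$ *active* if $a_v<\zeta^2m_v$. An active $v$ sends $b_v:=(\zeta^2m_v-a_v)/W_v\le\zeta^2$ to the large store of the neighbor defining $W_v$. It also pours up to $\zeta^3$ into the small stores of its unadvised neighbors, heaviest first. For other arrivals, $b_v:=0$. Every arrival sends its remaining water to its advised neighbor, as far as it fits.

**Robustness.** Advised vertices end at level $1-O(\zeta^2)$, and large stores hold $O(\zeta)$. Therefore
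$$\zeta^2\sum_vm_v\le\sum_v(a_v+b_vW_v)\le(1+O(\zeta))\,\mathsf{ALG}.$$
Let $F$ contain the vertices that are eventually advised or whose large store reaches $\zeta$. Then $w(F)\le\mathsf{ALG}/\zeta$.

Let $T:=\{v:\delta_v>W_v\}$. A neighbor of $v$ outside $F$ has weight at most $W_v$, so $\mathsf{OPT}(T)\le\sum_{v\in T}m_v+w(F)$. Hence $\mathsf{OPT}=\sum_v\delta_v\le\sum_vm_v+w(F)$. The algorithm is $(1-O(\zeta))\zeta^2$-robust.

**Consistency.** Let $S$ be the set of active arrivals. Let $Z$ be the weighted water in the small stores of vertices that are never advised. An active $v$ loses at most $a_v(b_v+\zeta^3)\le(1/4+\zeta)\zeta^4\delta_v$ on its advised neighbor. Thus
$$\mathsf{ALG}\ge\mathsf{ADVICE}+Z-(1/4+\zeta)\zeta^4\,\mathsf{OPT}(S).$$

Consider an edge $(u,v)$ of an optimal matching for $S$. Either $u$ is eventually advised, or its small store ends full, or $v$ poured $\zeta^3$ into small stores of vertices of weight at least $w_u$. All small stores together hold weighted water at most $\zeta^4\mathsf{ADVICE}+Z$. So
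$$\mathsf{OPT}(S)\le\mathsf{ADVICE}+\frac Z{\zeta^4}+\frac{\zeta^4\mathsf{ADVICE}+Z}{\zeta^3}=(1+\zeta)\Big(\mathsf{ADVICE}+\frac Z{\zeta^4}\Big).$$
Since $(1/4+\zeta)(1+\zeta)\le1$, the algorithm is $\big(1-(1/4+O(\zeta))\zeta^4\big)$-consistent. A suitable choice $\zeta=\sqrt r+O(r)$ proves Theorem 3. ∎

## 7 Conclusion and Open Problems

We determined the optimal robustness-consistency tradeoff of local algorithms for vertex-weighted and unweighted fractional matching. Any further improvement must use information that cannot reach an arrival through its neighbors. Theorem 3 shows that such information helps in the vertex-weighted setting at small robustness.

Three questions seem natural. How large is the price of locality along the rest of the two curves? How much global memory is needed to remove it? Can randomized local algorithms attain the same curves for integral matchings?
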